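\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{CLOCK Can Miss Polynomially More Often than FIFO\\ under Independent References}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CLOCK adds a second chance to FIFO in order to imitate LRU, and under the Independent Reference Model (IRM) LRU never has a higher miss ratio than FIFO. Recent simulations and a time-to-live (TTL) approximation suggest the same guarantee for CLOCK($K$), whose access counters start at $0$ and are capped at $K$.

We show that this guarantee fails by a polynomial factor. For every fixed $K\ge1$ and every sufficiently large cache size $C$, we construct an IRM workload of $C+1$ objects on which the steady-state miss ratio of CLOCK($K$) is $\Omega(\sqrt C/\log^{7/2}C)$ times that of FIFO. The TTL approximation, in contrast, ranks CLOCK($K$) at least as high as FIFO on every IRM workload. On ours it underestimates the miss ratio by a factor $\Omega(C/\log C)$. We also disprove Schur-concavity of the miss ratio for every $K\ge1$, both for the cache and for its approximation. Our workload has widely separated popularities and very small miss ratios, so these bounds limit multiplicative guarantees, not additive ones.
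\end{abstract}

\section{Introduction}

The basic replacement policies can be ranked under the IRM without knowing the popularities. FIFO and RANDOM have the same miss ratio~\cite{gelenbe}, and van den Berg and Gandolfi~\cite{bg} proved that LRU is never worse. CLOCK~\cite{corbato} is designed to lie between FIFO and LRU, but we know of no theorem that places it there. Nicola, Dan and Dias~\cite{ndd} analyzed a generalized CLOCK approximately. Competitive analysis~\cite{consuegra} compares CLOCK with the offline optimum on adversarial sequences, which does not rank it against FIFO under the IRM.

Wang, Desnoyers and Van Houdt~\cite{wdv} recently gave a TTL approximation for the family CLOCK($K$), where $K=0$ is FIFO and $K=1$ is CLOCK. Their simulations with Zipf popularities show three things: the approximation is accurate, the miss ratio does not increase with $K$, and it falls as the skew grows. They offer the last observation as evidence of Schur-concavity. We ask how far these observations extend to general IRM workloads, and obtain the following limits for each fixed $K\ge1$ and all large $C$.
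\begin{itemize}
\item CLOCK($K$) can miss $\Omega(\sqrt C/\log^{7/2}C)$ times as often as FIFO in steady state (Theorem~\ref{thm:main}). By~\cite{gelenbe,bg}, it then loses at least this factor to RANDOM and LRU as well. To our knowledge, no IRM workload on which CLOCK loses to FIFO by any factor has been published.
\item The TTL approximation never predicts such a loss (Proposition~\ref{prop:order}). On our workload it is too optimistic by a factor $\Omega(C/\log C)$ (Proposition~\ref{prop:ttl}).
\item Making the popularities more skewed, in the sense of majorization, can multiply the miss ratio by $\Omega(C/\log C)$ (Proposition~\ref{prop:schur}). The approximation is not Schur-concave either, already at $C=3$ (Proposition~\ref{prop:schurttl}).
\end{itemize}

The construction turns the strength of CLOCK against it. With $C+1$ objects, FIFO evicts all objects in turn, so many moderately popular objects slow it down. CLOCK skips these objects and quickly evicts the least popular one. When that object is next requested, it usually finds every counter full, and the hand clears them all. If the hand then points at a run of very popular objects in decreasing order of popularity, they evict one another in sequence.

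The difficulty is to keep the hand at this run in steady state. A request for the least popular object that comes too early can throw the hand far away, and it may need order $C$ further such requests to come back. We add a few guard objects that absorb one early request. It then takes two nearby early requests to displace the hand, and this is the source of the square root.

The result is a worst-case statement. The most popular objects have widely separated rates, and the constants make the separation effective only for extremely large $C$. Nothing here contradicts the Zipf experiments or the small absolute errors reported in~\cite{wdv}.

\section{Preliminaries}

A cache has $C$ slots and serves $M>C$ objects of equal size. Except in \S\ref{sec:ttldef} and Proposition~\ref{prop:order}, we take $M=C+1$. Exactly one object is then missing from the cache, and we call it the \emph{hole}.

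\subsection{Cache Replacement Algorithms}

\noindent\textbf{CLOCK($K$).} We use the definition in~\cite{wdv}. The slots form a ring, and a hand points at one of them. Every cached object has a counter in $\{0,\dots,K\}$, which a hit increases by one unless it equals $K$. On a miss, the hand \emph{inspects} successive slots, advancing after each inspection and decrementing each positive counter that it meets. The first object found with counter $0$ is the \emph{victim}. The requested object takes its slot with counter $0$, and the hand rests at the next slot. States that differ by a rotation of the ring are identified.

Equivalently, the victim is the first object, starting from the hand, whose counter is minimal. For $K\ge1$, a \emph{reset} is a miss that finds all counters equal to $K$. A reset evicts the object at the hand and leaves all counters at $0$.

\medskip\noindent\textbf{FIFO.} This is the case $K=0$. With $M=C+1$, the hole runs through all objects in a fixed cyclic order.

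\subsection{Traffic Model}

Object $i$ is requested according to a Poisson process of rate $\lambda_i>0$, independently of the others. We do not normalize the rates. Let $m_K$ be the steady-state number of misses per unit time, so that the miss ratio is $m_K/\sum_i\lambda_i$. For $K\ge 1$, uniqueness of the steady state follows from Lemma~\ref{lem:sort} below. Under FIFO, object $i$ remains the hole for a mean time $1/\lambda_i$ in every cycle, which gives the classical formula
\begin{equation}\label{eq:fifo}
m_0=\frac{C+1}{\sum_i 1/\lambda_i}.
\end{equation}

\subsection{The TTL Approximation}\label{sec:ttldef}

The model of~\cite{wdv} inspects a cached object at intervals of a fixed length $\tau_c$, called traversals. For an object of rate $\lambda$, put $x=\lambda\tau_c$, and let $V_K(x)$ be the expected number of traversals per admission. The expected number of hits per admission is $xV_K(x)$. By equations (1) and (3) of~\cite{wdv}, the occupancy and the hit probability both equal
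\[
g_K(x)=\frac{xV_K(x)}{1+xV_K(x)}.
\]
The timer $\tau_c$ and the predicted miss rate $\hat m_K$ are defined by
\begin{equation}\label{eq:ttl}
\sum_i g_K(\lambda_i\tau_c)=C,\qquad \hat m_K=\sum_i\lambda_i\bigl(1-g_K(\lambda_i\tau_c)\bigr).
\end{equation}
The function $V_K$ is continuous~\cite{wdv}. It is non-decreasing, because extra hits never shorten a stay. Hence $g_K$ increases strictly from $0$ to $1$, and $\tau_c$ is unique. Every traversal after the first uses up a hit, so $V_K\le1+xV_K$. For $K\ge1$, an object survives every traversal in which it is hit, so $V_K\ge e^x$. Therefore
\begin{equation}\label{eq:g}
g_K(x)\le x,\qquad\quad 1-g_K(x)\le e^{-x}/x\quad(K\ge1).
\end{equation}

\section{A Workload on Which CLOCK($K$) Loses to FIFO}\label{sec:main}

Let $C$ be large and $1\le K\le C^{1/4}$. All implied constants are absolute. Set
\begin{gather*}
n=\lfloor C/2\rfloor,\qquad r=\lceil4\ln C\rceil,\qquad j=C-n-r,\qquad R=128r^3,\qquad S=4(R+3),\\
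\Delta=(32\,CS)^{-1/2},\qquad B=(3K+2)\,r/\Delta,\qquad L=2(K+2)\,rB.
\end{gather*}
Thus $L=\Theta(K^2\sqrt C\log^{7/2}C)$. Table~\ref{tab:load} lists the $C+1$ objects. The parameter $\Gamma\ge2$ is chosen last. Objects outside the ladder are called \emph{slow}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Class & Number & Rate & Role\\
\midrule
Trigger $t$ & $1$ & $1$ & causes resets\\
Guards & $r$ & $B$ & keep the hand near the ladder\\
Ballast & $j$ & $L$ & slows FIFO down\\
Ladder $h_1,\dots,h_n$ & $n$ & $h_i$ has rate $\Gamma^{\,n+1-i}$ & turns one reset into $n$ misses\\
\bottomrule
\end{tabular}
\caption{The workload.}\label{tab:load}
\end{table}

\begin{theorem}\label{thm:main}
There is a constant $C_0$ such that, for all $C\ge C_0$, all $1\le K\le C^{1/4}$ and all $\Gamma$ sufficiently large in terms of $C$ and $K$, the workload of Table~\ref{tab:load} satisfies
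\[
m_K\ge C/11\qquad\text{and}\qquad m_0\le 3L.
\]
In particular, the miss ratio of CLOCK($K$) exceeds that of FIFO by a factor
\[
\frac{m_K}{m_0}=\Omega\!\left(\frac{\sqrt C}{K^2\log^{7/2}C}\right).
\]
\end{theorem}

The bound on $m_0$ is immediate from~\eqref{eq:fifo}, since $m_0\le(C+1)L/j\le3L$. For the bound on $m_K$, we first establish three deterministic facts about the hand. We then contract the ladder to a single object, and show that this object is evicted at a constant rate.

\subsection{Motion of the Hand}

The lemmas of this subsection hold for every $K\ge1$ and every cache with a single hole and a distinguished object $t$. A \emph{segment} is a contiguous part of the request sequence.

\begin{lemma}\label{lem:sweep}
Let $I,I'$ be consecutive segments, and let $y$ be cached at the start of $I$. Let $\mathcal O$ consist of the hole and of the objects that the hand would inspect before $y$, both taken at the start of $I$. If every member of $\mathcal O$ is requested in both $I$ and $I'$, then $y$ is inspected during $I\cup I'$.
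\end{lemma}

\begin{proof}
Suppose not. Then only slots before $y$ are inspected, each at most once, so the hole always belongs to $\mathcal O$. At the end of $I$, every slot still ahead of the hand and before $y$ holds its original occupant, which has been hit. The hole is requested in $I'$, and this miss carries the hand over these positive counters to $y$, a contradiction.
\end{proof}

\begin{definition}
A state is \emph{settled} if $t$ is the hole and all counters equal $K$.
\end{definition}

A settled state does not change until $t$ is requested.

\begin{lemma}\label{lem:settle}
Suppose that each of $3K+2$ consecutive segments requests every object except $t$, and none requests $t$. Then the final state is settled, whatever the initial state.
\end{lemma}

\begin{proof}
While $t$ is cached, Lemma~\ref{lem:sweep} gives an inspection of $t$ in every pair of consecutive segments. At most $K+1$ inspections evict it. No miss occurs afterwards, and the last $K$ segments fill all counters.
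\end{proof}

Fix a linear order on the objects other than $t$. A \emph{round} is a segment that requests all of them, does not request $t$, and has its first requests in this order.

\begin{lemma}\label{lem:sort}
From any state, $C+1$ repetitions of ``one request for $t$, then $3K+2$ rounds'' lead to the settled state whose objects, read from the hand, are in the fixed order.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:settle}, every repetition ends in a settled state. Consider a repetition that also starts in one, and number the slots $1,\dots,C$ from the hand. The request for $t$ is a reset and puts $t$ in slot $1$.

Let $y\neq t$ be the hole, not yet requested since the reset. When $y$ is requested, the objects still ahead of the hand have positive counters exactly if they precede $y$ in the order. So $y$ replaces the first object ahead that follows it in the order, and that object has not been requested yet. If there is no such object, $y$ replaces $t$. The final list, read from the hand, consists of slots $2,\dots,C,1$. This transformation is one pass of bubble sort, and $C$ passes sort any list.
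\end{proof}

\subsection{Contracting the Ladder}

The \emph{reduced system} is a CLOCK($K$) cache with $N=j+r+1$ slots. Its objects are the slow objects and one \emph{marker} $\star$. Slow objects are requested at their original rates, and each slow request is followed instantly by $K+1$ requests for $\star$. We consider only states in which $\star$ is cached with counter $K$ before each slow request.

The marker can therefore be evicted only by a reset with the hand at $\star$. We call this a \emph{collapse}. All counters are then $0$, so $\star$ re-enters at once in the next slot.

\begin{proposition}\label{prop:reduce}
Suppose that, from every initial state, the reduced system almost surely has a lower long-run rate of at least $v$ collapses per unit time. Then $\liminf_{\Gamma\to\infty}m_K\ge nv$.
\end{proposition}

\begin{proof}
Observe the original cache just before each slow request. This gives a Markov chain on a finite state space that does not depend on $\Gamma$. By Lemma~\ref{lem:sort}, it has a unique stationary law $\pi_\Gamma$. Call a state \emph{tidy} if $h_1,\dots,h_n$ occupy consecutive slots in this order, all have counter $K$, and the hand points at none of $h_2,\dots,h_n$. Contracting the ladder to $\star$ identifies tidy states with states of the reduced system.

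Let $F$ be the following event for the period between one slow request and the next: every $h_i$ is requested at least $K+1$ times, and the first requests come in the order $h_1,\dots,h_n$. It is independent of the past and of the identities of the slow requests. Its failure probability $\eta$ tends to $0$ as $\Gamma\to\infty$.

\emph{Transitions from tidy states.} Start in a tidy state and suppose that $F$ holds. If the slow request is a hit or has a slow victim, the ladder requests are all hits and refill the ladder counters. Otherwise the request is a reset with the hand at $h_1$. The first request for $h_i$ then evicts $h_{i+1}$ for each $i<n$, and the first request for $h_n$ evicts the slow object behind the ladder. The ladder moves forward by one slot, at a cost of $n$ misses, and its counters are refilled. In both cases the next state is tidy and agrees with the reduced system.

\emph{Reaching tidy states.} Order the objects so that $h_1,\dots,h_n$ come first. Consider $C+1$ repetitions of the following slow requests: $t$, then $3K+2$ passes through the guards and ballast in the fixed order. Let $b$ be the length of this sequence. If $F$ holds after each of its requests, Lemma~\ref{lem:sort} applies and the final state is tidy. So from every state the chain is tidy after $b$ steps with probability at least some $\varepsilon>0$, uniformly in large $\Gamma$. If $u$ is the $\pi_\Gamma$-probability of the untidy states, stationarity gives $u\le(1-\varepsilon)u+b\eta$. Hence $u\to0$.

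It follows that every limit point $\pi$ of $\pi_\Gamma$ is a stationary law of the reduced system. Let $\nu$ be the total rate of slow requests, and let $c(x)$ be the probability that a slow request causes a collapse in the tidy state $x$. The hypothesis and Fatou's lemma give $\nu\sum_x\pi(x)c(x)\ge v$. On the other hand,
\[
m_K\ge n(1-\eta)\,\nu\sum_{x\text{ tidy}}\pi_\Gamma(x)c(x).
\]
Letting $\Gamma\to\infty$ along subsequences proves the claim.
\end{proof}

\subsection{The Collapse Rate}

We now work in the reduced system. Let $T_1<T_2<\cdots$ be the request times of $t$. \emph{Gap} $k$ is the interval $(T_k,T_{k+1})$. It is \emph{long} if its length exceeds $\Delta$, and \emph{short} otherwise.

Put $\theta=\ln(8r)/B$, so that $2\theta\le\Delta$. A guard $w$ \emph{lags} in a long gap $k$ if it is not requested in $(T_k,T_k+2\theta]$, while all other guards and all ballast objects are requested in both halves of this interval.

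Put $H=4C$. The \emph{block} $[T_1,T_{H+1})$ is \emph{good} if the following conditions hold for its gaps $1,\dots,H$.
\begin{enumerate}
\item[(E1)] Gaps $1,\dots,S$ and gap $H$ are long. The indices of any two short gaps differ by more than $S$.
\item[(E2)] For each $k\le H$, every guard and ballast object is requested in each of the $3K+2$ consecutive windows of length $r/B$ that follow $T_k$.
\item[(E3)] For each $k\le H$, every ballast object is requested in each of the $K+2$ consecutive windows of length $r/L$ that follow $T_k$. Some guard is requested in none of these windows.
\item[(E4)] Every guard lags at least once in every run of $R$ consecutive long gaps.
\end{enumerate}
The windows in (E2) have total length $\Delta$, and those in (E3) have total length $1/(2B)\le\Delta$. Since (E1) makes gap $H$ long, goodness depends only on the requests within the block.

\begin{lemma}\label{lem:good}
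For large $C$, the block is good with probability at least $1/2$.
\end{lemma}

\begin{proof}
Gaps are independent, and each is short with probability at most $\Delta$. So (E1) fails with probability at most $(S+1)\Delta+HS\Delta^2=1/8+o(1)$.

Condition on the trigger times, and recall that $e^{-r}\le C^{-4}$. Condition (E2) fails with probability at most $H(3K+2)Ce^{-r}=o(1)$. A given guard is requested within time $1/(2B)$ with probability at most $1/2$. So (E3) fails with probability at most $H\bigl((K+2)Ce^{-r}+2^{-r}\bigr)=o(1)$.

Since $e^{-B\theta}=1/(8r)$ and $L\theta\ge r$, a given guard lags in a given long gap with probability at least
\[
\frac1{(8r)^2}\Bigl(1-\frac{2r}{8r}-2Ce^{-r}\Bigr)\ge\frac1{128r^2}.
\]
These events are independent across long gaps. Hence (E4) fails with probability at most $Hr\exp(-R/(128r^2))=Hre^{-r}=o(1)$.
\end{proof}

Assume from now on that the block is good. Call \emph{epoch} $k$ settled if the state just before $T_k$ is settled. By (E2) and Lemma~\ref{lem:settle}, epoch $k+1$ is settled whenever gap $k$ is long.

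At a settled epoch $k$, number the slots $1,\dots,N$ starting from the hand. Let $d_k$ be the slot number of $\star$ minus one, which is the distance from the hand to the marker. The \emph{depth} of the object in slot $s$ is $N+1-s$, so objects of small depth lie just behind the hand.

We use one more observation. After a reset, $t$ is absent or has counter $0$. At the next reset, $t$ is either the requested object or has counter $K\ge1$. Therefore
\begin{equation}\label{eq:resets}
\text{if resets occur at times $u<u'$, then $t$ is requested in $(u,u']$.}
\end{equation}

\begin{lemma}[A long gap]\label{lem:long}
Suppose that epoch $k$ is settled and gap $k$ is long.
\begin{enumerate}
\item[(i)] If $d_k=0$, a collapse occurs at $T_k$ and $d_{k+1}=0$. Otherwise $d_{k+1}=d_k-1$.
\item[(ii)] The depth of every guard increases by at most one. A guard that lags in gap $k$ has depth $1$ at epoch $k+1$.
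\end{enumerate}
\end{lemma}

\begin{proof}
The request at $T_k$ is a reset and puts $t$ in slot $1$ with counter $0$. Before $T_{k+1}$, the hand inspects slots $2,\dots,N$ once each, evicts $t$, and rests at slot $2$. The numbering at epoch $k+1$ therefore lists the old slots in the order $2,\dots,N,1$.

If $\star$ starts in slot $1$, it collapses into slot $2$. By~\eqref{eq:resets} it makes no other move, which proves (i). An evicted object re-enters further along the path of the hand, so no depth increases by more than one.

Let $w$ lag. Once the requests at time $T_k$ have been served, $w$ is either the hole or is cached with counter $0$. In the second case Lemma~\ref{lem:sweep}, applied to the two halves of the lagging interval, shows that $w$ is inspected and hence evicted. So $w$ is the hole at time $T_k+2\theta$. By then, all objects that the hand has yet to inspect before $t$ have been hit. The next miss is on $w$ and evicts $t$. Thus $w$ enters slot $1$, which has depth $1$ at epoch $k+1$.
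\end{proof}

\begin{lemma}[A short gap]\label{lem:short}
If gap $k$ is short, then epochs $k$ and $k+2$ are settled and $d_{k+2}\le d_k+R+1$.
\end{lemma}

\begin{proof}
By (E1), we have $k<H$, and gaps $k-R-1,\dots,k-1$ and $k+1$ are long. So epochs $k-R,\dots,k$ and $k+2$ are settled. By (E4) and Lemma~\ref{lem:long}(ii), every guard has depth at most $R$ at epoch $k$. In the numbering of that epoch, slots $1,\dots,N-R$ thus contain no guard. We may assume that $N-R\ge2$.

After the requests at time $T_k$, the trigger is in slot $1$ and the marker is in slot $s=\max(d_k+1,2)\le d_k+2$. By~\eqref{eq:resets}, there is no reset in gap $k$ and at most one in $[T_{k+1},T_{k+2})$. So the marker advances by at most one more slot before $T_{k+2}$. We distinguish two cases.

\emph{Case 1: $t$ is still cached just before $T_{k+1}$.} It stays in slot $1$ until it is evicted in gap $k+1$. The hand then rests at slot $2$, so $d_{k+2}\le(s+1)-2\le d_k+1$.

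\emph{Case 2: $t$ is evicted at a time $u<T_{k+1}$.} Up to time $u$, the hand inspects slots $2,\dots,N,1$ once each. A guard not requested in $(T_k,u]$ would be evicted when inspected and would remain the hole, preventing the miss that evicts $t$. So every guard is requested in $(T_k,u]$. By (E3), all $K+2$ windows of that condition therefore end before $u$.

Apply Lemma~\ref{lem:sweep} to the first two of these windows, with $y$ the occupant of slot $N-R+1$. The set $\mathcal O$ contains only ballast objects and possibly $\star$, so the hand reaches $y$ within these two windows. From then until $T_{k+1}$, slots $2,\dots,N-R$ hold only ballast objects or $\star$, and are not inspected. The remaining $K$ windows raise all their counters to $K$.

At $T_{k+1}$ the trigger misses with the hand at slot $2$. It stays in the slot of its victim until it is evicted in gap $k+1$, and the hand then rests at the next slot.
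\begin{itemize}
\item If this miss is a reset, the trigger takes slot $2$. The hand ends at slot $3$ and the marker at slot $\max(s,3)$, so $d_{k+2}\le d_k$.
\item Otherwise the minimal counter is below $K$, so the victim lies in one of the slots $N-R+1,\dots,N,1$. The hand ends at most $R$ slots behind slot $2$, so $d_{k+2}\le(s+1)-2+R\le d_k+R+1$.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:rate}
For large $C$ and from every initial state, the reduced system almost surely has a lower long-run rate of at least $1/4$ collapses per unit time.
\end{proposition}

\begin{proof}
Consider a good block. Gap $1$ is long, so epoch $2$ is settled whatever the initial state. Pair each short gap with the long gap after it. By (E1), this divides gaps $2,\dots,H$ into $q\le H/S$ pairs and $H-1-2q$ single long gaps, each starting at a settled epoch. Let $Z$ count the single gaps that start with a collapse. Lemmas~\ref{lem:long} and~\ref{lem:short} give
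\[
0\le d_{H+1}\le (N-1)+q(R+1)-(H-1-2q-Z).
\]
Since $N\le C$ and $q(R+3)\le H/4=C$, we obtain $Z\ge H-N-q(R+3)\ge2C$.

Now divide time into successive blocks of $H$ gaps. Their request patterns are independent and identically distributed, and their mean length is $4C$. By Lemma~\ref{lem:good} and the strong law of large numbers, the collapse rate is at least $\frac12\cdot2C/(4C)=\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:reduce} and~\ref{prop:rate} give $\liminf_{\Gamma\to\infty}m_K\ge n/4$. Hence $m_K\ge n/5\ge C/11$ for all sufficiently large $\Gamma$. The bound $m_0\le 3L$ was shown above.
\end{proof}

\section{Comparison with the TTL Model}

The approximation cannot reproduce Theorem~\ref{thm:main} on any IRM workload.

\begin{proposition}\label{prop:order}
For all $M>C$, all positive rates and all $K\ge1$, we have $\hat m_K\le\hat m_0$.
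\end{proposition}

\begin{proof}
Let $\tau_K$ and $\tau_0$ be the two timers, and put $D_i=g_K(\lambda_i\tau_K)-g_0(\lambda_i\tau_0)$. By~\eqref{eq:ttl}, $\sum_iD_i=0$. As $V_0=1$, the ratio of the odds $g/(1-g)$ under the two policies is $\tau_KV_K(\lambda_i\tau_K)/\tau_0$, which is non-decreasing in $\lambda_i$. So there is a $\lambda^*$ with $(\lambda_i-\lambda^*)D_i\ge0$ for all $i$. Summing gives $\hat m_0-\hat m_K=\sum_i\lambda_iD_i\ge0$.
\end{proof}

\begin{proposition}\label{prop:ttl}
Under the hypotheses of Theorem~\ref{thm:main}, $\hat m_K\le4\ln C+3$. Consequently $m_K/\hat m_K=\Omega(C/\log C)$.
\end{proposition}

\begin{proof}
Write $a_i=1-g_K(\lambda_i\tau_c)$. Since $M=C+1$, the capacity equation reads $\sum_ia_i=1$. By~\eqref{eq:g}, the ballast alone contributes at least $j(1-L\tau_c)$ to this sum, so $\tau_c\ge1/(2L)$. Moreover,
\[
\sum_{i\ne t}a_i=g_K(\tau_c)\le\tau_c .
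\]
Split $\hat m_K=\sum_i\lambda_ia_i$ into three parts. The trigger contributes at most $1$. The other objects with $\lambda_i\tau_c\le r$ contribute at most $(r/\tau_c)\tau_c=r$. By~\eqref{eq:g}, each remaining object contributes at most $e^{-r}/\tau_c$, for a total of at most $2LC^{-3}\le1$. Thus $\hat m_K\le r+2$.
\end{proof}

For fixed $K\ge1$, the three miss rates on this workload are therefore far apart. The model predicts $O(\log C)$ for CLOCK($K$). By~\eqref{eq:fifo}, FIFO attains $\Theta(\sqrt C\log^{7/2}C)$. CLOCK($K$) itself incurs $\Omega(C)$.

\section{Schur-Concavity under IRM}

For LRU, a more skewed popularity vector need not give a lower miss ratio~\cite{hildebrand,vm}, although monotonicity holds along rays from the uniform vector~\cite{long}. We show that Schur-concavity also fails for CLOCK($K$).

\begin{definition}
A rate vector $\boldsymbol\lambda$ \emph{majorizes} $\boldsymbol\lambda'$ if their totals agree and, for each $s$, the $s$ largest entries of $\boldsymbol\lambda$ sum to at least the $s$ largest entries of $\boldsymbol\lambda'$. The miss ratio is \emph{Schur-concave} if it is never higher at $\boldsymbol\lambda$ than at a vector that $\boldsymbol\lambda$ majorizes.
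\end{definition}

Since the totals agree, it suffices to compare miss rates.

\begin{lemma}\label{lem:upper}
Let $M=C+1$ and $K\ge1$, and let some object $t$ have rate $1$. Then $m_K\le C+1$. If the other objects have at most three distinct rates, then $m_K\le5+3\ln C$.
\end{lemma}

\begin{proof}
A \emph{lap} starts when $t$ is inserted or its counter is decremented, and ends with the next inspection of $t$. Apart from a bounded number due to the initial state, each lap uses up one request for $t$. So laps occur at rate at most $1$. Misses on $t$ also occur at rate at most $1$, and every other miss selects its victim during a lap. A lap inspects each slot once, which proves the first bound.

At the start of a lap, list the cached objects other than $t$ that have counter $0$, in the order in which they will be inspected. Every victim of the lap other than $t$ is on this list. Let $\sigma(y)$ be the time of the next request for $y$. If $y$ is a victim, then every earlier object $y'$ on the list was either hit before its inspection, or evicted and requested again by the time $y$ is evicted. In both cases $\sigma(y')<\sigma(y)$.

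So each such victim sets a record of $\sigma$ among the listed objects of its own rate. Given the past, their times $\sigma$ are independent and identically distributed. The expected number of records is thus at most $1+\ln C$ for each rate. Including $t$, a lap has at most $4+3\ln C$ victims in expectation.
\end{proof}

\begin{proposition}\label{prop:schur}
For $C\ge C_0$ and $1\le K\le C^{1/4}$, there are rate vectors $\boldsymbol\lambda$ and $\boldsymbol\lambda'$ on $C+1$ objects such that $\boldsymbol\lambda$ majorizes $\boldsymbol\lambda'$ and
\[
\frac{m_K(\boldsymbol\lambda)}{m_K(\boldsymbol\lambda')}\ge\frac{C}{11(5+3\ln C)}.
\]
\end{proposition}

\begin{proof}
Take $\boldsymbol\lambda$ from Theorem~\ref{thm:main}, and obtain $\boldsymbol\lambda'$ by replacing each ladder rate by the mean of the ladder rates. Averaging entries produces a majorized vector. Apply Theorem~\ref{thm:main} to $\boldsymbol\lambda$ and Lemma~\ref{lem:upper} to $\boldsymbol\lambda'$.
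\end{proof}

The approximation fails to be Schur-concave for a simpler reason.

\begin{proposition}\label{prop:schurttl}
Let $K\ge1$ and $C=3$. For all sufficiently large $z$, the vector $\boldsymbol\lambda=(1,2,2,2z-2)$ majorizes $\boldsymbol\lambda'=(1,2,z,z)$, and yet $\hat m_K(\boldsymbol\lambda)>\hat m_K(\boldsymbol\lambda')$.
\end{proposition}

\begin{proof}
Majorization is clear for $z\ge2$. In both cases, \eqref{eq:ttl} and~\eqref{eq:g} give $(1-\tau_c)+(1-2\tau_c)\le1$, so $\tau_c\ge1/3$. By~\eqref{eq:g}, the objects whose rates grow with $z$ then contribute $o(1)$ both to $\sum_i(1-g_K(\lambda_i\tau_c))=1$ and to $\hat m_K$.

Let $s$ be the number of objects of rate $2$, so $s=2$ for $\boldsymbol\lambda$ and $s=1$ for $\boldsymbol\lambda'$. As $z\to\infty$, the timer converges to the solution $\tau_s$ of
\[
\frac{g_K(\tau)}{1-g_K(2\tau)}=s .
\]
The predicted miss rate converges to $1-g_K(\tau_s)+2s\bigl(1-g_K(2\tau_s)\bigr)=1+g_K(\tau_s)$. The left side of the display is strictly increasing in $\tau$. Hence $\tau_2>\tau_1$, and the limit is strictly larger for $\boldsymbol\lambda$.
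\end{proof}

\section{Conclusion}

The guarantee that LRU is no worse than FIFO under the IRM does not pass to CLOCK($K$) for any fixed $K\ge1$, even up to a factor $C^{1/2-\epsilon}$. The loss comes from the order of the objects around the ring, which a fixed-timer model discards.

We have not determined the exact exponent. For $M=C+1$ with smallest rate $1$, equation~\eqref{eq:fifo} gives $m_0\ge1$ and Lemma~\ref{lem:upper} gives $m_K\le C+1$. For fixed $K\ge 1$, the worst ratio $m_K/m_0$ on such catalogs therefore lies between $C^{1/2-o(1)}$ and $C+1$. We also leave open whether CLOCK($K+1$) can lose an unbounded factor to CLOCK($K$) when $K\ge1$, and whether the separation holds for the variant of CLOCK that sets the access bit on insertion.

\end{document}
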